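# The price of censoring in hazard rate estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of a bounded hazard rate on $[0,1]$ under independent right censoring, for the quadratic loss weighted by the probability of being at risk. Let $R$ be the minimax risk of a class of hazard rates without censoring. Suppose that the class is convex, that one of its members is bounded below by $\ell\ge0$, and that follow-up is complete with probability at least $p\ge0$. We prove that the minimax risk under unknown censoring is then at most of order $R/(\ell+p+R^{1/3})$, and we construct classes for which this order is attained. Thus on convex classes censoring can turn $R$ into $R^{2/3}$, and can do no worse. On star-shaped classes the worst case is $R^{1/2}$, up to a logarithmic factor. On arbitrary classes, censoring can turn an exponentially small risk into a constant.

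**Keywords** Hazard rate · Right censoring · Minimax lower bound · Convex class · Local entropy

## 1 Introduction

In a survival study, some subjects are lost before the event of interest occurs. Let $X_1,\dots,X_n$ be the lifetimes and $C_1,\dots,C_n$ independent censoring times. The data are

$$T_i=\min(X_i,C_i),\qquad \delta_i=\mathbb 1_{\{X_i\le C_i\}},\qquad i=1,\dots,n, \tag{1}$$

and the target is the hazard rate $\lambda$ of $X_1$ on a compact interval $A$. With $\bar F_T(x)=P[T_1\ge x]$, we measure errors by

$$\|\hat\lambda-\lambda\|_{\bar F_T}^2=\int_A(\hat\lambda-\lambda)^2(x)\,\bar F_T(x)\,dx .$$

Plancade (2010) showed how well this loss fits the problem. For suitable collections of linear models $S_m$ of dimension $D_m$, her penalised least squares estimator satisfies

$$\mathbb E\|\hat\lambda-\lambda\|^2_{\bar F_T}\le c\inf_m\Big\{\inf_{t\in S_m}\|t-\lambda\|_{\bar F_T}^2+\|\lambda\|_\infty\frac{D_m}{n}\Big\}+\frac{C'}{n}. \tag{2}$$

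Here $c$ is numerical, and the lower bound $\bar F_0>0$ of $\bar F_T$ on $A$ enters only through $C'$. Censoring can therefore only decrease the main term. In particular, on bounded Hölder classes one recovers the uncensored minimax rate, with a leading constant that does not involve $\bar F_0$. We ask how far this conclusion extends. For which classes of hazard rates can the uncensored minimax risk be reached from censored data, and how much is lost when it cannot?

Two groups of earlier works are relevant. The first deals with censored data and with particular models or smoothness classes. Huber and MacGibbon (2004) prove lower bounds under smoothness constraints. Reynaud-Bouret (2006) and Comte, Gaïffas and Guilloux (2011) obtain oracle inequalities for counting processes. Brunel and Comte (2021) extend the least squares method to bases without compact support.

The second group deals with general classes in a fixed experiment. Following Le Cam (1973), Birgé (1983) and Yang and Barron (1999), it describes minimax risks through metric entropy. Neykov (2023) characterises the minimax rate of convex sets in the Gaussian sequence model by local entropy, and Prasadan and Neykov (2024) treat star-shaped sets. Closest to our setting, Shrotriya and Neykov (2022) characterise the rate for convex classes of bounded densities that contain a density bounded away from zero.

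These results do not answer our question, for two reasons. Censoring changes the metric, and local entropy can increase when the metric decreases. Moreover, when hazard rates may vanish, the quadratic loss is no longer comparable to the Hellinger distance, a difficulty discussed for densities by Birgé (2014).

We compare the censored and uncensored problems directly. For classes of uniformly bounded hazard rates with uncensored minimax risk $R$, the worst order of the censored minimax risk, over classes and censoring laws, is as follows.

| Class | Centre bounded below by a fixed $\ell>0$ | No lower bound |
|---|---|---|
| Convex (any member is a centre) | $R$ | $R^{2/3}$ |
| Star-shaped | $R\ln(1/R)$ | between $R^{1/2}$ and $R^{1/2}\ln(1/R)$ |

For convex classes we also determine the exact joint dependence on $\ell$ and $\bar F_0$. To our knowledge, no such comparison was available for general classes.

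Section 2 sets out the framework. Upper bounds are stated in Sect. 3 and lower bounds in Sect. 4. They are proved in Sects. 5 and 6. Section 7 collects the classical results that we use.

## 2 Framework, notations and assumptions

### 2.1 Framework

We take $A=[0,1]$ and $n\ge2$. The $X_i$ are i.i.d., with $P[X_1>x]=\exp(-\int_0^x\lambda)$ for $x\in A$. The $C_i$ are i.i.d. and independent of the $X_i$, with law $G$ and survival function $\bar F_C(x)=P[C_1\ge x]$. The study ends at time 1, so $G$ is a law on $[0,1]$, and *no censoring* means $C_i=1$.

A *class* $\mathcal F$ is a set of measurable functions from $A$ to $[0,\nu]$, where $\nu\ge1$ is known. We assume that $\mathcal F$ is not reduced to one point of $L^2(A)$. Since

$$e^{-\nu}\bar F_C\le\bar F_T\le\bar F_C,$$

the quantity $\bar F_0=\bar F_T(1)$ has the order of $\bar F_C(1)$. For $p\in[0,1]$, define

$$R_n(\mathcal F,G)=\inf_{\hat\lambda}\sup_{\lambda\in\mathcal F}\mathbb E\|\hat\lambda-\lambda\|_{\bar F_T}^2,\qquad 
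R_n^*(\mathcal F,p)=\inf_{\hat\lambda}\ \sup_{G:\,\bar F_C(1)\ge p}\ \sup_{\lambda\in\mathcal F}\mathbb E\|\hat\lambda-\lambda\|_{\bar F_T}^2 .$$

The censoring law is known in the first risk and unknown in the second. For $p=0$ it is unrestricted. We write $R_n=R_n(\mathcal F)$ for the minimax risk without censoring, so that $R_n\le\nu^2$. Randomised estimators are allowed. As the loss is convex, this does not change the minimax risks.

### 2.2 Notations

The norm of $L^2(A)$ is $\|\cdot\|$. A *weight* is a measurable function $w:A\to[0,1]$, and $\|t\|_w^2=\int_At^2w$. Balls are closed. A family is *$r$-separated* if its members are at mutual distance greater than $r$. The distance is that of $\|\cdot\|$ unless a weight is specified.

For $s>0$, let $Q(s)$ be the minimax risk over $\mathcal F$, for the loss $\|\cdot\|^2$, when one observes a Poisson process on $A$ with intensity $s\lambda$.

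The letter $K$ denotes positive constants depending only on $\nu$, and $c,c'$ denote positive numerical constants. Their values may vary.

### 2.3 Classes of hazard rates

Let $\ell\ge0$. We consider two assumptions, of which the first is stronger.

$\mathbf A_{\rm conv}$: The class $\mathcal F$ is convex and contains a function $f_0\ge\ell$.

$\mathbf A_{\rm star}$: The class $\mathcal F$ contains a function $f_0\ge\ell$ such that $f_0+a(f-f_0)\in\mathcal F$ for all $f\in\mathcal F$ and $a\in[0,1]$.

The *local entropy* $d(\varepsilon)$ is the supremum of $\ln|U|$ over the finite $\varepsilon$-separated sets $U\subset\mathcal F$ that lie in a ball of radius $2\varepsilon$ centred in $\mathcal F$.

*Remark 1* Under $\mathbf A_{\rm star}$, a homothety with centre $f_0$ shows that $d(r)\le d(\varepsilon)$ for $r\ge\varepsilon$. A maximal $r$-separated set is an $r$-net. Hence, by induction on $i\ge1$, for every $f\in\mathcal F$,

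$$\{g\in\mathcal F:\|g-f\|\le2^i\varepsilon\}\ \text{ is covered by at most } e^{i\,d(\varepsilon)}\text{ balls of radius }\varepsilon. \tag{3}$$

## 3 Upper bounds

We use two estimators. The first works under every censoring law. The second exploits the bound $\bar F_C(1)\ge p$.

### 3.1 Minimum contrast estimator

Let $\eta>0$ and $m=\lfloor n/2\rfloor$. The first $m$ observations define the weight

$$\hat w(x)=\frac1m\sum_{i=1}^m\mathbb 1_{\{T_i\ge x\}}.$$

Run through a fixed sequence that is dense in $\mathcal F$, and retain each term whose $\|\cdot\|_{\hat w}$-distance to all previously retained terms exceeds $\eta$. The resulting set $\mathcal N$ is finite in all the cases considered below. It is then an $\eta$-net of $\mathcal F$ for $\|\cdot\|_{\hat w}$.

Let $\hat\lambda_\eta$ minimise over $\mathcal N$ the contrast of Plancade (2010), computed on the next $m$ observations:

$$\gamma(t)=\frac1m\sum_{i=m+1}^{2m}\Big(\int_0^{T_i}t^2(x)\,dx-2\delta_it(T_i)\Big).$$

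### 3.2 Thinning estimator

Let $s>0$, and let $Y(x)=\sum_{i=1}^n\mathbb 1_{\{T_i\ge x\}}$ be the number at risk. Keep each observed death time $x$ with probability $\min(1,s/Y(x))$, independently given the data. Call $N'$ the process of kept times.

Let $\Phi$ be an estimator in the Poisson model with intensity $s\lambda$, with maximal risk at most $2Q(s)$. By projection, we may assume that $\Phi$ takes its values in the closed convex hull of $\mathcal F$. We set $\tilde\lambda_s=\Phi(N')$.

### 3.3 Result

**Theorem 1** *Let $n\ge2$ and $p\in[0,1]$.*

1. *Under $\mathbf A_{\rm conv}$,*
$$R_n^*(\mathcal F,p)\le K\,\frac{R_n}{\ell+p+R_n^{1/3}}. \tag{4}$$
2. *Under $\mathbf A_{\rm star}$,*
$$R_n^*(\mathcal F,p)\le K\,R_n\min\Big\{\frac1{p^2},\ \frac{\ln(e\nu^2/R_n)}{\ell+R_n^{1/2}}\Big\}. \tag{5}$$

*The constant $K$ depends only on $\nu$.*

**Comments**

1. On any convex class containing one function bounded away from zero, a single estimator reaches the uncensored minimax rate uniformly over all censoring laws. This extends the conclusion drawn from (2). It requires no approximation property of the class and no lower bound on $\bar F_T$, and there is no remainder term.
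2. On every convex class, $R_n^*(\mathcal F,0)\le KR_n^{2/3}$.
3. Both estimators depend on $\mathcal F$, and we make no claim about their computational cost.

## 4 Lower bounds

All hazard rates in this section are bounded by 1. Let $G_p$ be the law of a censoring time equal to 1 with probability $p$, and to $1/2$ otherwise. Then $R_n(\mathcal F,G_p)\le R_n^*(\mathcal F,p)$.

### 4.1 A family of hazard rates

Let $(I_j)$ be disjoint subintervals of $[0,1/2)$ with lengths $\tau_j$, and let $I_j'=I_j+1/2$. Take $\alpha_j,h_j\in(0,1/2]$ and $z_j\in[0,1/2]$. For $\theta_j\in[0,1]$, set

$$\lambda_\theta=\tfrac12+\alpha_j\theta_j\ \text{ on }I_j,\qquad \lambda_\theta=z_j+h_j\theta_j\ \text{ on }I_j',\qquad\lambda_\theta=\tfrac12\ \text{ elsewhere}. \tag{6}$$

When $h_j=\alpha_j$, this is a known baseline plus an unknown periodic excess hazard. If the $z_j$ are small, the excess is much easier to measure in the second period than in the first. Censoring removes this information, while the error on the first period keeps its full weight in the loss.

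### 4.2 Results

**Theorem 2**

1. *Let $\ell\in[0,1/2]$, $p\in[0,1]$, $D\in\{1,\dots,n\}$ and $b=D/n$. There is a convex class $\mathcal F$ of functions with values in $[\ell,1]$, contained in a linear space of dimension $D+1$, such that*
$$R_n(\mathcal F)\le c'\,b\,(\ell+p+\sqrt b)\qquad\text{and}\qquad R_n(\mathcal F,G_p)\ge c\,b .$$
2. *There is a convex class $\mathcal F$, which does not depend on $n$, such that for every $n\ge2$,*
$$R_n(\mathcal F)\le c'\,\frac{\ln n}{n}\qquad\text{and}\qquad R_n(\mathcal F,G_0)\ge\frac{c}{n^{2/3}\ln^2n}.$$

**Theorem 3** *Let $n$ exceed a numerical constant. The following classes may depend on $n$.*

1. *Let $p\in[0,1]$, let $D$ be an integer in $[\sqrt n,n]$, and let $b=D/n$. There is a class satisfying $\mathbf A_{\rm star}$ with $f_0=0$ such that*
$$R_n(\mathcal F)\le c'\,b\,(p^2+b)\qquad\text{and}\qquad R_n(\mathcal F,G_p)\ge c\,b.$$
2. *There is a class satisfying $\mathbf A_{\rm star}$ with $f_0=1/2$ such that*
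$$R_n(\mathcal F)\le c'/n\qquad\text{and}\qquad R_n(\mathcal F,G_0)\ge c\,(\ln n)/n.$$
3. *Let $\kappa=10^{-4}$. There is a finite class of functions with values in $[1/2,1]$ such that $R_n(\mathcal F)\le e^{-\kappa n}$, and $R_n(\mathcal F,G_p)\ge c$ for every $p\le\kappa/2$.*

**Comments**

1. In Theorem 2(1), the right-hand side of (4) is at most a constant times $b$. To see this, bound it by $KR_n/(\ell+p)$ if $\ell+p\ge\sqrt b$, and by $KR_n^{2/3}$ otherwise. Thus (4) is sharp in its three parameters jointly, even when the censoring law is known.
2. Take $\ell=0$ in the same example. If $p\ge\sqrt b$, the ratio of the censored risk to the uncensored one has order $1/\bar F_0$. If $p\le\sqrt b$, the two risks have orders $D/n$ and $(D/n)^{3/2}$. So the variance term of (2) cannot be replaced by a constant times the uncensored minimax risk, even for one convex model and whatever the estimator.
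3. Theorem 3(1) shows that (5) is sharp for $\ell=0$, apart from the logarithm. Theorem 3(2) shows that the logarithm is needed for $\ell=1/2$ and $p=0$. We do not determine the exact logarithmic factor for $\ell=0$, and we do not claim that (5) is sharp in the intermediate regimes.
4. Our lower bounds use only the loss on $[0,1/2)$, where nobody has yet been censored. Giving less weight to the censored period would not remove them.

## 5 Proof of Theorem 1

The proof rests on five propositions.

**Proposition 5.1** *Suppose that $n\eta^2\ge1$ and that the following condition holds.*

$(\mathbf P_\eta)$ *For every weight $w$ and every integer $j\ge1$, a subset of $\mathcal F$ that is $\eta$-separated and has diameter at most $2j\eta$, both for $\|\cdot\|_w$, has at most $\exp(jn\eta^2)$ elements.*

*Then $\mathbb E\|\hat\lambda_\eta-\lambda\|_{\bar F_T}^2\le K\eta^2$ for every $\lambda\in\mathcal F$ and every censoring law.*

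**Proposition 5.2** *Let $k\ge1$ be an integer. Under $\mathbf A_{\rm conv}$, $Q(n/k)\le e^\nu kR_n$. Under $\mathbf A_{\rm star}$, $Q(n/k)\le e^\nu k^2R_n$, and the diameter $\Delta$ of $\mathcal F$ satisfies $\Delta^2\le16e^{2\nu}nR_n$. In particular, $R_n>0$.*

**Proposition 5.3** *Assume $\mathbf A_{\rm star}$, and let $\varepsilon^2>64Q(s)$. Then either $\|f-f_0\|\le4\varepsilon$ for all $f\in\mathcal F$, or*

$$1\le d(\varepsilon)\le\frac{8s\varepsilon^2}{\max(\ell,\varepsilon)} .$$

**Proposition 5.4** *Assume $\mathbf A_{\rm conv}$ and $d(\varepsilon)<\infty$. Let $w$ be a weight and $j\ge1$ an integer. If $U\subset\mathcal F$ is $44\varepsilon$-separated and has diameter at most $88j\varepsilon$, both for $\|\cdot\|_w$, then $\ln|U|\le64j\,d(\varepsilon)$.*

**Proposition 5.5** *If $\bar F_C(1)\ge p>0$ and $s\le e^{-\nu}np/2$, then for every $\lambda\in\mathcal F$,*

$$\mathbb E\|\tilde\lambda_s-\lambda\|^2\le2Q(s)+\frac{4e^\nu\Delta^2}{np}.$$

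### 5.1 Proof of Theorem 1

*The bounds involving $p$.* For $p>0$, take $k=\lceil2e^\nu/p\rceil$ and $s=n/k$. Propositions 5.2 and 5.5 give

$$R_n^*(\mathcal F,p)\le KR_n/p\ \text{ under }\mathbf A_{\rm conv},\qquad R_n^*(\mathcal F,p)\le KR_n/p^2\ \text{ under }\mathbf A_{\rm star}. \tag{7}$$

It remains to bound $R_n^*(\mathcal F,0)$, which is at least $R_n^*(\mathcal F,p)$.

*Convex classes.* Set

$$k=\Big\lceil\frac1{\max(\ell,R_n^{1/3})}\Big\rceil,\qquad s=\frac nk,\qquad\varepsilon^2=65e^\nu kR_n .$$

By Proposition 5.2, $\varepsilon^2>64Q(s)$. Moreover, $k\max(\ell,\varepsilon)\ge1$. Indeed, $k\ell\ge1$ if $\ell\ge R_n^{1/3}$, and otherwise $k\varepsilon\ge k^{3/2}R_n^{1/2}\ge1$.

In the first case of Proposition 5.3, the constant estimator $f_0$ has risk at most $16\varepsilon^2$. In the second case, $1\le d(\varepsilon)\le8n\varepsilon^2$. With $\eta=44\varepsilon$ we then have $n\eta^2\ge64d(\varepsilon)\ge1$. Proposition 5.4 gives $(\mathbf P_\eta)$, and Proposition 5.1 bounds the risk by $K\varepsilon^2$.

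Since $\max(\ell,R_n^{1/3})\le\nu$, we have $k\le(1+\nu)/\max(\ell,R_n^{1/3})$. In both cases, therefore,

$$R_n^*(\mathcal F,0)\le\frac{KR_n}{\max(\ell,R_n^{1/3})}.$$

Together with (7), this proves (4).

*Star-shaped classes.* Take $s=n$ and $\varepsilon^2=65e^\nu R_n$. In the first case of Proposition 5.3, $f_0$ has risk at most $KR_n$. This suffices, because $\ell+R_n^{1/2}\le2\nu$.

In the second case $4\varepsilon<\nu$. Let $i=\lceil\log_2(\nu/\varepsilon)\rceil$, so that $1\le i\le K\ln(e\nu^2/R_n)$. By (3), $\mathcal F$ is covered by at most $e^{id(\varepsilon)}$ balls of radius $\varepsilon$, and the same holds for every $\|\cdot\|_w$. Hence $(\mathbf P_\eta)$ and $n\eta^2\ge1$ hold for

$$\eta^2=4\varepsilon^2+\frac{i\,d(\varepsilon)}n\le4\varepsilon^2+\frac{8i\varepsilon^2}{\max(\ell,\varepsilon)} .$$

Proposition 5.1 and (7) give (5). $\square$

### 5.2 Proof of Proposition 5.1

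We sum exponential moments over the net, as in Barron and Cover (1991). For $t:A\to[0,\nu]$, let

$$Z_t=\int_0^{T_1}(t^2-\lambda^2)-2\delta_1(t-\lambda)(T_1).$$

For bounded $g$, we have $\mathbb E\int_0^{T_1}g=\int g\bar F_T$ and $\mathbb E[\delta_1g(T_1)]=\int g\lambda\bar F_T$. With the Cauchy–Schwarz inequality, these identities yield

$$\mathbb EZ_t=\|t-\lambda\|_{\bar F_T}^2,\qquad\mathbb EZ_t^2\le(8\nu^2+8\nu)\|t-\lambda\|_{\bar F_T}^2 .$$

Also $|Z_t|\le3\nu^2$. Let $\beta=1/(64\nu^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\mathbb E\,e^{-\beta Z_t}\le\exp\big(-\tfrac34\beta\|t-\lambda\|_{\bar F_T}^2\big). \tag{8}$$

Next, let $W=\int_{\{\bar F_T>0\}}(\hat w-\bar F_T)^2/\bar F_T$. The formula for the binomial variance gives $\mathbb EW\le1/m$. For $x\ge0$ and $y>0$, both $x-2y$ and $y-2x$ are at most $(x-y)^2/y$. Moreover, almost surely $\hat w$ vanishes on $\{\bar F_T=0\}$. So for every $g$ with $|g|\le\nu$,

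$$\|g\|_{\hat w}^2\le2\|g\|_{\bar F_T}^2+\nu^2W,\qquad\|g\|_{\bar F_T}^2\le2\|g\|_{\hat w}^2+\nu^2W. \tag{9}$$

Condition $(\mathbf P_\eta)$ makes $\mathcal N$ finite. Group its points according to $(j-1)\eta\le\|t-\lambda\|_{\hat w}<j\eta$. As $m\ge n/3$,

$$\sum_{t\in\mathcal N}e^{-\beta m\|t-\lambda\|_{\hat w}^2/8}\le\sum_{j\ge1}\exp\Big(n\eta^2\Big[j-\frac{\beta(j-1)^2}{24}\Big]\Big)\le e^{Kn\eta^2}. \tag{10}$$

For the last step, the bracket is at most $K-j$, and $n\eta^2\ge1$.

Let $\mathbb E'$ be the expectation given the first $m$ observations. By (8), (9) and (10),

$$\mathbb E'\exp\Big(\beta m\Big[\tfrac12\|\hat\lambda_\eta-\lambda\|_{\bar F_T}^2-\gamma(\hat\lambda_\eta)+\gamma(\lambda)\Big]\Big)\le\sum_{t\in\mathcal N}e^{-\beta m\|t-\lambda\|_{\bar F_T}^2/4}\le e^{\beta m\nu^2W/8+Kn\eta^2}.$$

Choose $t_0\in\mathcal N$ with $\|t_0-\lambda\|_{\hat w}\le\eta$, depending on the first $m$ observations only. Jensen's inequality, the bound $\gamma(\hat\lambda_\eta)\le\gamma(t_0)$ and (9) give

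$$\tfrac12\mathbb E'\|\hat\lambda_\eta-\lambda\|_{\bar F_T}^2\le\|t_0-\lambda\|_{\bar F_T}^2+\frac{\nu^2W}8+K\eta^2\le K(\eta^2+W).$$

Finally, $\mathbb EW\le3/n\le3\eta^2$. $\square$

### 5.3 Proof of Proposition 5.2

Give each point of a Poisson process with intensity $n\lambda$ an independent uniform label in $\{1,\dots,n\}$. Regard the first point with label $i$ as the death time of subject $i$, who survives the study if there is no such point. This produces an uncensored sample. Without censoring $\bar F_T\ge e^{-\nu}$, so

$$Q(n)\le e^\nu R_n. \tag{11}$$

Assume $\mathbf A_{\rm conv}$. We split the hazard into $k$ competing risks. Let $\pi$ be a finitely supported prior on $\mathcal F$, with Bayes risk $r(\pi)$ in the Poisson model with intensity $s\lambda$. Draw independent pairs $(f_i,N_i)$, $i\le k$, where $f_i$ has law $\pi$ and, given $f_i$, $N_i$ is Poisson with intensity $sf_i$.

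The function $\lambda=k^{-1}\sum_if_i$ belongs to $\mathcal F$. Given the $f_i$, the process $\sum_iN_i$ is Poisson with intensity $ks\lambda$. Revealing the $N_i$ separately can only decrease the Bayes risk, so

$$Q(ks)\ge\mathbb E\Big\|\frac1k\sum_{i=1}^k\big(f_i-\mathbb E[f_i\mid N_i]\big)\Big\|^2=\frac{r(\pi)}k .$$

We check that $\sup_\pi r(\pi)=Q(s)$. All laws in the Poisson model are dominated by the law $\mu$ of the unit rate process. Estimators may be taken with values in $[0,\nu]$, and they then form a convex weakly compact subset of $L^2(\mu\otimes dx)$. On this set each risk is convex and, by Fatou's lemma, strongly lower semicontinuous. It is therefore weakly lower semicontinuous, and Theorem 4 applies. Thus $Q(s)\le kQ(ks)$. Taking $s=n/k$ and using (11) proves the first assertion.

Assume $\mathbf A_{\rm star}$. To a Poisson process with intensity $s\lambda$, add an independent one with intensity $(k-1)sf_0$. The sum has intensity $ksg$, where $g=f_0+(\lambda-f_0)/k\in\mathcal F$. An estimator $\hat g$ of $g$ yields the estimator $f_0+k(\hat g-f_0)$ of $\lambda$. Hence $Q(s)\le k^2Q(ks)$, and (11) gives the second assertion.

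Finally, let $f\in\mathcal F$. When $s=1$, the Poisson process is empty with probability at least $e^{-\nu}$, under both $f$ and $f_0$. The minimax risk over the segment $[f_0,f]$ is therefore at least $e^{-\nu}\|f-f_0\|^2/4$. By the first assertion, applied to this segment with $k=n$, it is also at most $e^\nu nR_n$. The bound on $\Delta$ follows from the triangle inequality. $\square$

### 5.4 Proof of Proposition 5.3

Suppose that the first alternative fails. Then $\mathcal F$ contains a segment of length $4\varepsilon$. Four equally spaced points on it show that $d(\varepsilon)\ge\ln4>1$.

Let $U$ be as in the definition of $d(\varepsilon)$, with $|U|\ge4$. We mix its elements with $f_0$, a device used by Yang and Barron (1999) and Shrotriya and Neykov (2022). Let $f$ be uniform on $U$, and let $g=(f+f_0)/2\in\mathcal F$. Denote by $\bar g(x)$ and $\sigma^2(x)$ the mean and the variance of $g(x)$. Then $\bar g\ge\ell/2$ and $\|\sigma\|\le\varepsilon$.

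Let $P_g$ be the law of the Poisson process with intensity $sg$. By Jensen's inequality under the law tilted by $g(x)/\bar g(x)$,

$$\mathbb E\,\mathrm{KL}(P_g,P_{\bar g})=s\int_A\mathbb E\Big[g\ln\frac g{\bar g}\Big]\le s\int_A\bar g\,\ln\Big(1+\frac{\sigma^2}{\bar g^2}\Big),$$

where the integrands are zero on $\{\bar g=0\}$. Since $\ln(1+u^2)\le\min(u,u^2)$ for $u\ge0$,

$$\mathbb E\,\mathrm{KL}(P_g,P_{\bar g})\le s\min\Big(\varepsilon,\frac{2\varepsilon^2}\ell\Big)\le\frac{2s\varepsilon^2}{\max(\ell,\varepsilon)} .$$

The values of $g$ are $\varepsilon/2$-separated. If $\ln|U|$ exceeded $8s\varepsilon^2/\max(\ell,\varepsilon)$, Lemma 7.1 would give $Q(s)\ge\varepsilon^2/64$, contrary to the assumption. $\square$

### 5.5 Proof of Proposition 5.4

We first turn the entropy bound into an inclusion of sets, which remains true when the norm is decreased. This step adapts the covering argument of Ruzsa (1999). Averaging two separated sets inside a convex set is also used by Artstein, Milman and Szarek (2004).

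Measure all distances in units of $\varepsilon$, and write $d=d(\varepsilon)$. Let $\mathbb B\subset\mathbb B_w$ be the unit balls of $\|\cdot\|$ and $\|\cdot\|_w$. The set $L=\mathcal F-\mathcal F$ is convex and symmetric. By (3), $\mathcal F$ and $L$ are totally bounded.

Let $V$ be a maximal 10-separated subset of $\mathcal F$. By (3) with $i=4$, $\mathcal F$ is covered by at most $e^{4d}|V|$ unit balls. A 2-separated family in $\mathcal F$ thus has at most $e^{4d}|V|$ members.

Call $E\subset\mathcal F$ *admissible* if the family

$$\big((4g+v)/5\big)_{(g,v)\in E\times V}$$

is 2-separated. Singletons are admissible. By convexity this family lies in $\mathcal F$, so an admissible set has at most $e^{4d}$ elements. Take a maximal admissible set $E$. For every $f\in\mathcal F$ there are then $g\in E$ and $v,v'\in V$ with $\|4(f-g)+v-v'\|\le10$. Consequently,

$$\mathcal F\subset E+\tfrac14L+\tfrac52\mathbb B,\qquad L\subset(E-E)+\tfrac12L+5\mathbb B .$$

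Iterating the second inclusion gives, for every $i\ge1$, a set $E_i$ such that

$$|E_i|\le e^{8id},\qquad L\subset E_i+2^{-i}L+10\,\mathbb B_w. \tag{12}$$

From now on, distances refer to $\|\cdot\|_w$. Let $V'$ be a maximal $(88j+44)$-separated subset of $L$. Take $i=8j$, so that $2^i\ge88j+44$. By (12),

$$L\subset E_i+2^{-i}V'+11\,\mathbb B_w .$$

So $L$ is covered by at most $e^{64jd}|V'|$ balls of radius 11.

The points $(u-f_0+v)/2$, for $(u,v)\in U\times V'$, lie in $L$ and are 22-separated. When two of them share the same $v$, this follows from the separation of $U$. Otherwise it follows from the separation of $V'$ and the bound on the diameter of $U$. A ball of radius 11 contains at most one of these points. Hence $|U||V'|\le e^{64jd}|V'|$. $\square$

### 5.6 Proof of Proposition 5.5

The process of observed deaths has stochastic intensity $\lambda Y$, so $N'$ has intensity $\lambda\min(Y,s)$.

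For the analysis only, take an independent Poisson random measure on $A\times(0,s]$ with mean $\lambda(x)\,dx\,du$. Let $N''$ record the first coordinates of its points $(x,u)$ such that $u>Y(x)$. In the joint filtration, $N''$ has intensity $\lambda(s-Y)_+$, and almost surely it has no jump in common with $N'$. Thus $N'+N''$ has the deterministic intensity $s\lambda$. By Theorem 5, it is a Poisson process.

On $\{Y(1)\ge s\}$ the process $N''$ is empty, so $\tilde\lambda_s=\Phi(N'+N'')$. On the complement, $\|\tilde\lambda_s-\lambda\|\le\Delta$. Therefore

$$\mathbb E\|\tilde\lambda_s-\lambda\|^2\le2Q(s)+\Delta^2P[Y(1)<s].$$

The variable $Y(1)$ is binomial, with mean at least $e^{-\nu}np\ge2s$. Chebyshev's inequality bounds the last probability by $4e^\nu/(np)$. $\square$

## 6 Proofs of Theorems 2 and 3

The likelihood formula for censored data (Andersen et al. 1993) gives the divergence between the laws of the sample (1) under $\lambda$ and $\lambda'$, with the same censoring law:

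$$\mathrm{KL}(\lambda,\lambda')=n\int_A\Big(\lambda\ln\frac\lambda{\lambda'}-\lambda+\lambda'\Big)\bar F_T\le n\int_A\frac{(\lambda-\lambda')^2}{\lambda'}\bar F_C. \tag{13}$$

Here $\bar F_T$ is computed under $\lambda$, and $0/0=0$. We need three lemmas.

**Lemma 6.1** *Suppose that there is no censoring and that $\lambda\le1$. If $\lambda$ equals a constant $u\in[0,\bar u]$ on a known interval of length $\tau$, with $\bar u\le1$ known, then some estimator satisfies $\mathbb E(\hat u-u)^2\le2e^3\bar u/(n\tau)$.*

*Proof* Let $Y$ be the number at risk at the start of the interval. Given $Y$, the number of deaths in the interval is binomial with parameters $Y$ and $q(u)=1-e^{-u\tau}$. On $[0,\bar u]$ we have $q\le\bar u\tau$ and $q'\ge\tau/e$.

If $Y\ge1$, project the observed proportion of deaths on $[0,q(\bar u)]$ and apply $q^{-1}$. If $Y=0$, set $\hat u=0$. In both cases,

$$\mathbb E[(\hat u-u)^2\mid Y]\le\frac{2e^2\bar u}{\tau(Y+1)}.$$

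Since $Y$ is binomial with success probability at least $1/e$, we have $\mathbb E[1/(Y+1)]\le e/n$. $\square$

**Lemma 6.2** *In (6), let $J$ be a finite set of indices such that*

$$n\tau_j\Big(2\alpha_j^2+\frac{p\,h_j^2}{z_j+h_j}\Big)\le\frac12\qquad(j\in J). \tag{14}$$

*If $\mathcal F$ contains all the $\lambda_\theta$ with binary $\theta$ supported by $J$, then*

$$R_n(\mathcal F,G_p)\ge\frac1{16e}\sum_{j\in J}\tau_j\alpha_j^2.$$

*Proof* This is Assouad's argument (see Tsybakov 2009). Consider two vectors that differ only at $j\in J$, and apply (13) with $\lambda'$ the larger hazard rate. The divergence is at most $1/2$. By Pinsker's inequality, so is the total variation distance. Under the uniform prior, every guess of $\theta_j$ is therefore wrong with probability at least $1/4$.

Given $\hat\lambda$, guess $\theta_j$ by minimum distance in $L^2(I_j)$. An error implies $\int_{I_j}(\hat\lambda-\lambda_\theta)^2\ge\tau_j\alpha_j^2/4$. Since $\bar F_T\ge1/e$ on $I_j$, summing over $j$ proves the claim. $\square$

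Let $B_j$ be the set of $x\in[0,1/2)$ such that the $j$th binary digit of $2x$ is 1. For $i\ne j$, the symmetric difference of $B_i$ and $B_j$ has measure $1/4$.

**Lemma 6.3** *Suppose that $\mathcal F$ contains $M\ge4$ functions $\lambda_j$ with values in $[1/2,1]$, equal to $1/2+\alpha\mathbb 1_{B_j}$ on $[0,1/2)$. If $n(2\alpha^2+p)\le\ln M$, then $R_n(\mathcal F,G_p)\ge\alpha^2/(64e)$.*

*Proof* By (13), $\mathrm{KL}(\lambda_j,\lambda_1)\le n(\alpha^2/2+p/4)\le(\ln M)/4$. The $\lambda_j$ are at mutual distance $\alpha/2$ in $L^2[0,1/2)$, and $\bar F_T\ge1/e$ on this interval. Apply Lemma 7.1. $\square$

### 6.1 Proof of Theorem 2

In both parts, the $I_j$ partition $[0,1/2)$, we take $h_j=\alpha_j\le z_j$, and $\mathcal F$ is the convex class of all the $\lambda_\theta$.

Without censoring, apply Lemma 6.1 to $I_j'$ with $\bar u=2z_j$. The values of $\lambda_\theta$ on $I_j$ and $I_j'$ differ by a known constant, so this estimates both of them. The resulting contribution of $I_j\cup I_j'$ to the risk is at most

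$$8e^3z_j/n. \tag{15}$$

*Part 1.* For $j\le D$, take

$$\tau_j=\frac1{2D},\qquad\alpha_j=\frac{\sqrt b}2,\qquad z_j=\max\Big(\ell,\frac p2,\frac{\sqrt b}2\Big).$$

The hazard rates take their values in $[\ell,1]$ and span a space of dimension $D+1$. By (15), $R_n\le8e^3b(\ell+p+\sqrt b)$.

The left-hand side of (14) is at most $4n\tau_j\alpha_j^2=1/2$. Lemma 6.2 gives $R_n(\mathcal F,G_p)\ge b/(128e)$.

*Part 2.* For $j\ge1$, take $\alpha_j=z_j=1/(2j)$. Take $\tau_j$ proportional to $1/(j\ln^2(j+1))$, with $\sum_j\tau_j=1/2$. Use (15) for $j\le n$, and estimate $\theta_j$ by 0 for $j>n$. Then

$$R_n\le\frac{4e^3}n\sum_{j\le n}\frac1j+\frac1{4n^2}\le c'\,\frac{\ln n}n .$$

As $(\tau_j)$ decreases, $j\tau_j\le1/2$. Let $j_0=\lceil n^{1/3}\rceil$. For $j\ge j_0$ we have $2n\tau_j\alpha_j^2\le j\tau_j/2\le1/4$, so (14) holds with $p=0$. Lemma 6.2 with $J=\{j_0,\dots,2j_0\}$ gives

$$R_n(\mathcal F,G_0)\ge\frac c{j_0^2\ln^2(2j_0+1)},$$

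which has the stated order. $\square$

### 6.2 Proof of Theorem 3

*Part 1.* In (6), let $I_1,\dots,I_D$ partition $[0,1/4)$ into intervals of length $\tau=1/(4D)$. Take

$$\alpha_j=\alpha=\frac{\sqrt b}2,\qquad z_j=0,\qquad h_j=h=\frac{\alpha^2}{\max(\alpha,p)}\le\alpha,$$

and let $\mathcal F=\{a\lambda_\theta:\ a\in[0,1],\ \theta\in\{0,1\}^D\}$. The left-hand side of (14) is at most $3n\tau\alpha^2=3/16$. Hence $R_n(\mathcal F,G_p)\ge cb$.

Without censoring, Lemma 6.1 applied to $[1/4,1/2)$ provides $\hat a$ with $\mathbb E(\hat a-a)^2\le c'/n$. Set $\hat\theta_j=1$ if a death occurs in $I_j'$, and $\hat\theta_j=0$ otherwise. There is no error when $\theta_j=0$. When $\theta_j=1$, each subject dies in $I_j'$ with probability at least $ah\tau/e$. So the error probability is at most $\exp(-ah/(4eb))$, and

$$\mathbb E\|\hat a\lambda_{\hat\theta}-a\lambda_\theta\|^2\le2\mathbb E(\hat a-a)^2+a^2\alpha^2e^{-ah/(4eb)}\le c'\Big(\frac1n+\frac{\alpha^2b^2}{h^2}\Big).$$

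Since $b/h=4\max(\alpha,p)$ and $1/n\le b^2$, this is at most $c'b(p^2+b)$.

*Part 2.* Let $M=\lceil n^{1/4}\rceil$ and $\alpha^2=(\ln M)/(2n)$. For large $n$, we have $M\ge4$ and $\alpha M\le1$. Let $\mathcal F$ consist of the functions

$$\lambda_{a,j}=\frac12+a\Big(\alpha\mathbb 1_{B_j}+\frac12\mathbb 1_{[1/2,3/4)}+\frac j{2M}\mathbb 1_{[3/4,1]}\Big),\qquad a\in[0,1],\quad 1\le j\le M.$$

Lemma 6.3 gives $R_n(\mathcal F,G_0)\ge c(\ln n)/n$.

Without censoring, Lemma 6.1 estimates the pair $(a,aj/M)$ with quadratic risk at most $c'/n$. Move this estimate to a nearest point $(\hat a,\hat a\hat j/M)$ of the set of possible pairs, which at most doubles the error. Then

$$\xi=|\hat a-a|+|\hat a\hat j-aj|/M$$

satisfies $\mathbb E\xi^2\le c'/n$. If $\hat j\ne j$, then $a\le a|\hat j-j|\le M\xi$. Hence $|\lambda_{\hat a,\hat j}-\lambda_{a,j}|$ is at most $\alpha\xi+\alpha M\xi\le2\xi$ on $[0,1/2)$, and at most $\xi$ elsewhere. Thus $R_n\le c'/n$.

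*Part 3.* Let $M=\lceil e^{\kappa n}\rceil$ and $\alpha^2=\kappa/4$. Let $\mathcal F$ consist of the functions

$$\lambda_j=\tfrac12+\alpha\mathbb 1_{B_j}+\tfrac12\mathbb 1_{B_j+1/2},\qquad1\le j\le M.$$

For large $n$ and $p\le\kappa/2$, Lemma 6.3 gives $R_n(\mathcal F,G_p)\ge\kappa/(256e)$.

Without censoring, minimise over $\mathcal F$ the contrast of Sect. 3.1, computed on all $n$ observations. Distinct members are at squared distance at least $1/(16e)$ for $\|\cdot\|_{\bar F_T}$. By (8) with $\nu=1$ and Markov's inequality, a given wrong member is selected with probability at most

$$\exp\Big(-\frac{3n}{4096e}\Big)\le e^{-2\kappa n}.$$

There are at most $e^{\kappa n}$ wrong members, and the loss is at most 1. So $R_n\le e^{-\kappa n}$. $\square$

## 7 Appendix

The first statement follows from Fano's inequality (see Tsybakov 2009, Chap. 2). Under its assumptions, every test errs with average probability at least $1/4$.

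**Lemma 7.1** *Let $M\ge4$, and let $P_1,\dots,P_M$ be laws whose parameters are at mutual distance at least $r$. Suppose that some law $P$ satisfies $M^{-1}\sum_j\mathrm{KL}(P_j,P)\le(\ln M)/4$. Then every estimator has maximal quadratic risk at least $r^2/16$.*

**Theorem 4** (Fan 1953) *Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. Let $\varphi:\mathcal X\times\mathcal Y\to\mathbb R$ be convex and lower semicontinuous in its first argument, and concave in the second. Then*

$$\min_x\sup_y\varphi(x,y)=\sup_y\min_x\varphi(x,y).$$

**Theorem 5** (Watanabe's characterisation; see Brémaud 1981, Chap. II) *A simple point process on $[0,1]$ whose intensity, with respect to some filtration, is a deterministic integrable function is a Poisson process with that intensity.*
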